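# Minimax Rates for CVaR Regression with Random Factor Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression for conditional value-at-risk (CVaR, or expected shortfall) usually postulates that CVaR is linear in the factors. This can fail for a fund whose factor exposures change between observations. We determine how accurately CVaR can be regressed in that case. The data are $n$ independent observations of a linear model with $m$ bounded factors and unobserved random coefficients, independent of the factors. The exposures are bounded, and the idiosyncratic loss satisfies a tail condition; at a fixed confidence level, finite variance is enough. No density is assumed to be smooth. Let $\alpha\ge1/2$ be the confidence level and $N=n(1-\alpha)$. For fixed $m$, and up to powers of $\log n$, the minimax root mean squared error is $N^{-\min\{1/2,(m+3)/(4m)\}}$ under an upper bound on the conditional density. Without that bound it is $N^{-\min\{1/2,(m+3)/(4m+2)\}}$. For value-at-risk (VaR), under upper and lower density bounds, it is $N^{-(m+1)/(4m)}$. Thus, with a bounded density, CVaR regression has the parametric exponent exactly when $m\le3$, and it is strictly easier than quantile regression when $m\ge2$. The rates are attained by least squares and convex quadratic programming.

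**Keywords:** CVaR; expected shortfall; superquantile; VaR; regression; random coefficients; minimax rate; quadratic programming; style classification

## 1. Introduction

The main result can be described in a few lines. Suppose that the loss of a fund is

$$V=W_0+W_1Y_1+\dots+W_mY_m,$$

where the factors $Y_j$ are observed, while the idiosyncratic loss $W_0$ and the exposures $W_j$ are random and unobserved. Assume that factors and exposures are bounded, that $W_0$ has finite variance, and that $W$ is independent of $Y$. The CVaR of $V$ given $Y=y$ is then a nonlinear function of $y$, determined by an unknown distribution on $\mathbb R^{m+1}$.

We find the best possible rate for estimating this function, up to logarithmic factors. If $V$ has a bounded conditional density and $m\le3$, the rate is $n^{-1/2}$, as in a correctly specified linear regression. For larger $m$ it is $n^{-(m+3)/(4m)}$. We also find the rate without the density bound and the rate for VaR. Under a tail condition that is uniform in $\alpha$, these results extend to low probability events, with $n(1-\alpha)$ in place of $n$.

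The question comes from Golodnikov et al. (2019). They reduced the CVaR regression of Rockafellar et al. (2014) to linear programming through the mixed-quantile quadrangle of Rockafellar and Uryasev (2013). They then applied it to the style classification of a mutual fund, following Sharpe (1992) and Bassett and Chen (2001). Their objective was to obtain CVaR as a function of factors by convex optimization. For a fund that changes its holdings, however, no linear function need be close to the conditional CVaR (see Example 1). Moreover, Li et al. (2026) showed that this regression can miss the conditional CVaR even when it is linear.

Consistent estimators for linear models were developed by Dimitriadis and Bayer (2019), He et al. (2023), and Li et al. (2026). Nonparametric estimators were studied by Cai and Wang (2008), Kato (2012), and Olma (2021). These rely on smoothness in $y$, for which the benchmark with two derivatives is $n^{-2/(m+4)}$ (Stone 1982). Yu et al. (2025) obtain faster rates under a compositional structure.

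The model above is the classical random coefficient regression. Its literature mainly concerns the distribution of $W$; see Beran and Hall (1992), Beran and Millar (1994), and Holzmann and Meister (2020). Beran (1991) constructed prediction intervals. The closest result that we know is due to Lim et al. (2025). For $d$ bounded coefficients, and regressor directions with a density bounded below on the sphere, they obtain sliced Wasserstein rates $n^{-1/(d+5)}$ for $d\le5$ and $n^{-1/(2d-1)}$ for $d\ge6$. We know of no earlier minimax rate for conditional CVaR or VaR in this model. Our results allow any distribution of the bounded factors, including those that do not identify the distribution of $W$.

Exponents near $1/4$ are familiar for mixtures of ridge functions (Barron 1994). Ordinary regression on shallow rectified linear networks has exponent $(m+3)/(4m+6)$ (Parhi and Nowak 2023), which never reaches $1/2$. Two features of the present problem give more. First, the fine details of the function $[V-t]^+$ have small variance. Second, under the density bound, they are needed only in a narrow band around VaR.

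Several ingredients are borrowed. The polynomial dependence of conditional moments on $y$ underlies Beran and Hall (1992). Least squares with an added query point is due to Vovk (2001) and Azoury and Warmuth (2001), and its analysis by leverages follows Forster and Warmuth (2002). Fitting mixing weights by constrained least squares appears in Fox et al. (2011). Our quadratic objective is a weighted kernel score (Gneiting and Raftery 2007; Allen et al. 2023). The case without a density bound uses the partition theorem of Matoušek (1992).

Section 2 defines the model. Sections 3 and 4 estimate the smooth and nonsmooth parts of the CVaR objective. Section 5 states and proves the main theorems. Section 6 applies them to style classification, and Section 7 concludes. The longer proofs are in Appendices A–C.

## 2. CVaR and Quantile Regression with Random Exposures

For $w\in\mathbb R^{m+1}$, write $w(y)=w_0+\sum_{j=1}^mw_jy_j$. The model is

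$$V=W(Y),\qquad Y\in[-1,1]^m,\qquad \sum_{j=1}^m|W_j|\le1,\qquad W\text{ independent of }Y. \tag{1}$$

The coordinates of $W$ may be dependent. We observe $n$ independent copies of $(Y,V)$, each with its own unobserved $W$. Let

$$\alpha\in[1/2,1),\qquad \tau=1-\alpha,\qquad N=n\tau\ge1,\qquad \ell=\log n .$$

The targets are the lower quantile $q(y)=\mathrm{VaR}_\alpha(W(y))$ and $c(y)=\mathrm{CVaR}_\alpha(W(y))$. By Rockafellar and Uryasev (2002),

$$c(y)=\min_tG(y,t)=G(y,q(y)),\qquad G(y,t)=t+\tau^{-1}E[W(y)-t]^+ .$$

Fix $\Lambda\ge4$. We use three nested classes of models satisfying (1).

- **Class $\mathcal P_0$ (tail condition):**
$$|\mathrm{VaR}_\alpha(W_0)|\le\Lambda,\qquad E([W_0]^+)^2\le\Lambda\tau,\qquad P(W_0>-s)\le\Lambda\tau e^{\Lambda s}\quad(s\ge0). \tag{2}$$
- **Class $\mathcal P_1$ (upper density bound):** in addition, each $W(y)$ has a density $f(t|y)\le\Lambda\tau e^{\Lambda|t|}$.
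- **Class $\mathcal P_2$ (two-sided density bound):** in addition, $f(t|y)\ge\tau/\Lambda$ when $|t-q(y)|\le1/\Lambda$.

**Note.** For fixed $\alpha$, every model (1) with $EW_0^2<\infty$ belongs to $\mathcal P_0$ for some $\Lambda$. It belongs to $\mathcal P_1$ for some $\Lambda$ if the conditional density is bounded. The factors $\tau$ matter when $\alpha\to1$; losses are then measured from a threshold near the unconditional VaR. For example, let $W_0$ be a standard Laplace variable minus its $\mathrm{VaR}_\alpha$, independent of the exposures. This model is in $\mathcal P_1$ with $\Lambda=4$ for every $\alpha\ge1/2$.

For $\theta=c$ or $\theta=q$, the minimax error over a class $\mathcal P$ is

$$\mathfrak R(\theta,\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}\big(E[\hat\theta(Y)-\theta(Y)]^2\big)^{1/2},$$

where $Y$ is a new factor vector, independent of the sample. Estimators may use $\alpha$ and $\Lambda$.

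The sign $\lesssim$ hides a constant depending only on $m$ and $\Lambda$. The sign $\lessapprox$ also hides a power of $\log n$, with exponent depending only on $m$.

Put $B=\Lambda+1$ and $I=[-B,B]$. Since $|W(y)-W_0|\le1$, we have $q(y)\in I$. Let $\mathcal T$ be a grid in $I$ with $O(n)$ points and mesh at most $1/n$. The function $G$ is $1/\tau$-Lipschitz in $t$, so

$$0\le\min_{t\in\mathcal T}G(y,t)-c(y)\le1/N. \tag{3}$$

## 3. Smooth Part of the CVaR Objective

Let $\Gamma$ be standard normal. For $k=1,2,4,\dots$ define

$$p_k(s)=E[s-\Gamma/k]^+,\qquad \rho_k(s)=p_k(s)-[s]^+=k^{-1}E[\Gamma-k|s|]^+ ,$$

and put $d_1=p_1$ and $d_k=p_k-p_{k/2}$ for $k\ge2$. All sums over $k$ run over powers of two. For a power of two $K\le n$,

$$G(y,t)=t+A(y,t)-g(y,t),$$

where

$$A(y,t)=\sum_{k\le K}\tau^{-1}Ed_k(W(y)-t),\qquad g(y,t)=\tau^{-1}E\rho_K(W(y)-t).$$

For quantile regression we also use $A_1$, defined like $A$ with the derivatives $d_k'$ in place of $d_k$.

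**Lemma 1.** *Let the model be in $\mathcal P_\gamma$, $\gamma\in\{0,1\}$. There is a constant $C_0=C_0(m,\Lambda)$ such that the following hold for all $y\in[-1,1]^m$, $t\in I$, and $k\le n$.*

1. *$Ed_k(W(y)-t)^2\lesssim\tau k^{-2-\gamma}$. Also $A,A_1\in[0,C_0]$ and $0\le g\le b$, where $b=C_0K^{-1-\gamma}$.*
2. *If $\gamma=1$, then $Ed_k'(W(y)-t)^2\lesssim\tau/k$ and $E|\rho_k'(W(y)-t)|\le C_0\tau/k$.*
3. *As functions of $y$, both $Ed_k(W(y)-t)$ and $Ed_k'(W(y)-t)$ are uniformly within $O(n^{-4})$ of the space $\mathcal F_k$ of polynomials of degree at most $\lceil6k\ell\rceil+2$.*

**Proof.** See Appendix A. □

Let $L$ be the smallest odd integer with $L\ge5\log_2n$. From the first half of the sample, form $L$ disjoint blocks of size $\lfloor n/(2L)\rfloor$.

**Optimization Problem 1**

For a query point $y$, a level $t\in\mathcal T$, a scale $k\le K$, and a block, solve

$$\min_{u\in\mathcal F_k}\Big\{u(y)^2+\sum_{i\in\text{block}}\big(u(Y_i)-\tau^{-1}d_k(V_i-t)\big)^2\Big\}.$$

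The fitted value $u(y)$ is unique. Take its median over the blocks, sum over $k\le K$, and truncate to $[0,C_0]$. Call the result $\hat A(y,t)$. Using $d_k'$ instead gives $\hat A_1(y,t)$. Set

$$e(y)=\max_{t\in\mathcal T}|\hat A-A|(y,t),\qquad e_1(y)=\max_{t\in\mathcal T}|\hat A_1-A_1|(y,t).$$

**Lemma 2.** *In $\mathcal P_\gamma$, $\gamma\in\{0,1\}$,*

$$Ee(Y)^2\lessapprox N^{-1}\max\{1,K^{m-2-\gamma}\}.$$

*In $\mathcal P_1$, also $Ee_1(Y)^2\lessapprox K^{m-1}/N$.*

**Proof.** See Appendix A. □

**Note.** In $\mathcal P_1$, scale $k$ needs about $k^m$ regression coefficients, while its variance decays as $k^{-3}$. This explains the threshold at three factors.

## 4. Nonsmooth Part of the CVaR Objective

In this section $K\ge2\ell$. Suppose that sets $S(y)\subset\mathcal T$ have been computed from the first half of the sample.

Let $\chi_y(v)$ equal one within distance $\ell/K$ of the convex hull of $S(y)$, vanish beyond distance $2\ell/K$, and be linear in between. If $S(y)$ is empty, put $\chi_y=0$. Then $\chi_y(W(y))=0$ unless $W$ belongs to

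$$\mathcal W=\Big\{w:\ |w_0|\le B+2,\ \sum_{j\ge1}|w_j|\le1\Big\}.$$

Let $\mu$ be the distribution of $W$ restricted to $\mathcal W$ and divided by $\tau$. By (2), after enlarging $C_0$, its mass is at most $C_0$.

For a scale $k\in[K,n]$, define the positive semidefinite kernel

$$\kappa_y(v,v')=\chi_y(v)\chi_y(v')e^{-k|v-v'|}.$$

For signed measures on coefficient vectors, put

$$\langle\pi,\pi'\rangle_y=\iint\kappa_y(w(y),w'(y))\,d\pi(w)\,d\pi'(w'),\qquad \langle\pi,\pi'\rangle=\int\langle\pi,\pi'\rangle_y\,dP_Y(y).$$

The corresponding seminorms are $\|\cdot\|_y$ and $\|\cdot\|$. Let $P_n$ denote the average over the second half of the sample.

**Optimization Problem 2**

Given $\lambda\in[0,1]$, minimize

$$P_n\Big[\|\pi\|_Y^2-\frac2\tau\int\kappa_Y(w(Y),V)\,d\pi(w)+\lambda\int\chi_Y(w(Y))^2\,d\pi(w)\Big] \tag{4}$$

over nonnegative measures $\pi$ on $\mathcal W$ of mass at most $C_0$. Let $\hat\pi$ be optimal to within $1/n$.

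Moving the atoms of $\pi$ by at most $\delta$ changes (4) by $O(\delta k/\tau)=O(\delta n^2)$. Hence $\hat\pi$ can be found on a grid with mesh of order $n^{-3}$. For fixed $m$, this is a convex quadratic program of size polynomial in $n$.

**Lemma 3.** *Let the model be in $\mathcal P_0$ and let $t\in S(y)$. If $k=K$, then*

$$\Big|\int\rho_K(w(y)-t)\,d\hat\pi-g(y,t)\Big|\lesssim K^{-1}\|\hat\pi-\mu\|_y+n^{-1}.$$

*If $k\ge2K$, then*

$$\Big|\int d_k'(w(y)-t)\,d\hat\pi-\tau^{-1}Ed_k'(W(y)-t)\Big|\lesssim\|\hat\pi-\mu\|_y+n^{-1}.$$

**Proof.** Let $h(v)$ be $\rho_K(v-t)$ or $d_k'(v-t)$. By (A1) below, $|h|(1-\chi_y)\le2e^{-\ell^2/2}$. Since $1/\tau\le n$, replacing $h$ by $h\chi_y$ changes each term by $O(1/n)$.

The reproducing kernel Hilbert space of $e^{-k|v-v'|}$ has squared norm $\frac12\int(kh^2+k^{-1}h'^2)$. This is $O(K^{-2})$ in the first case and $O(1)$ in the second. Apply the Cauchy–Schwarz inequality to $\int(h\chi_y)(w(y))\,d(\hat\pi-\mu)$. □

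Define the relative probability of the band by

$$\beta=\tau^{-1}P\big(\chi_Y(V)>0\mid\text{first half of the sample}\big).$$

**Lemma 4.**

1. *In $\mathcal P_1$, with $\lambda=N^{-1/2}$,*
$$E\|\hat\pi-\mu\|^2\lessapprox N^{-1/2}(E\beta+k^{-1})+N^{-1}.$$
2. *In $\mathcal P_0$, with $m\ge2$, $S(y)\equiv\mathcal T$, $k=K$, and $\lambda=0$,*
$$E\|\hat\pi-\mu\|^2\lessapprox K^m/N+(KN)^{-1/2}.$$

**Proof.** See Appendix B. □

## 5. On the Optimal Estimation of CVaR and VaR

For $\gamma\in\{0,1\}$, let $K$ be the largest power of two not exceeding $N^{1/(2m+1-\gamma)}$ if $m>2+\gamma$, and not exceeding $N^{1/2}$ otherwise. The CVaR estimator for $\mathcal P_\gamma$ has three steps.

- **Step 1.** Compute $\hat A$ from Optimization Problem 1.
- **Step 2.** If $m\le2+\gamma$ or $K<2\ell$, put $\hat g=0$. Otherwise solve Optimization Problem 2 with $k=K$ and $\lambda=\gamma N^{-1/2}$. For $\gamma=0$ use $S(y)=\mathcal T$, and for $\gamma=1$ use
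$$S(y)=\Big\{t\in\mathcal T:\ t+\hat A(y,t)\le b+\min_{s\in\mathcal T}\big(s+\hat A(y,s)\big)\Big\}.$$
Put $\hat g(y,t)=\min\{b,\int\rho_K(w(y)-t)\,d\hat\pi(w)\}$.
- **Step 3.** Return $\hat c(y)=\min_{t\in\mathcal T}\{t+\hat A(y,t)-\hat g(y,t)\}$.

**Theorem 1 (CVaR regression).** *Let $m\ge1$ and $\Lambda\ge4$, and put*

$$r_0=\min\Big\{\frac12,\frac{m+3}{4m+2}\Big\},\qquad r_1=\min\Big\{\frac12,\frac{m+3}{4m}\Big\}.$$

*For $\gamma\in\{0,1\}$, uniformly in $\alpha\in[1/2,1)$ and $n$ with $N=n(1-\alpha)\ge1$,*

$$N^{-r_\gamma}\lesssim\mathfrak R(c,\mathcal P_\gamma)\lessapprox N^{-r_\gamma}.$$

*Steps 1–3 attain the upper bound. The lower bound holds even when $Y$ is known to be uniform on the cube.*

**Proof.** The lower bound is proved in Appendix C.

For the upper bound, note that $c$ and $\hat c$ are bounded by a constant. If $K<2\ell$, then $N\lessapprox1$ and there is nothing to prove. If $m\le2+\gamma$, then (3) gives $|\hat c-c|\le e+b+1/N$. Here $b\lesssim N^{-1/2}$, so Lemma 2 gives the result.

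In the remaining case, $N\asymp K^{2m+1-\gamma}$, and Lemma 2 gives

$$Ee(Y)^2\lessapprox K^{-(m+3)}. \tag{5}$$

Both $g$ and $\hat g$ take values in $[0,b]$. Therefore $t+\hat A-g$ and $t+\hat A-\hat g$ both attain their minima over $\mathcal T$ in $S(y)$. By (3) and Lemma 3,

$$|\hat c(y)-c(y)|\le e(y)+\max_{t\in S(y)}|\hat g-g|(y,t)+\frac1N\lesssim e(y)+\frac{\|\hat\pi-\mu\|_y}{K}+\frac1N. \tag{6}$$

It remains to show that

$$E\|\hat\pi-\mu\|^2\lessapprox K^{-(m+1)}. \tag{7}$$

For $\gamma=0$, this is Lemma 4(2).

For $\gamma=1$, the definition of $S(y)$ and (3) imply

$$G(y,t)-c(y)\le2b+2e(y)+1/N\qquad\text{for }t\in S(y).$$

Let $F(\cdot|y)$ be the distribution function of $W(y)$. The derivative $\partial_tG=(F(t|y)-\alpha)/\tau$ is nondecreasing and vanishes at $q(y)$. It is Lipschitz on $[-B-1,B+1]$ with constant $L_1=\Lambda e^{\Lambda(B+1)}$. Integration between $t$ and $q(y)$ gives

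$$(\partial_tG(y,t))^2\le2L_1\big(G(y,t)-c(y)\big),\qquad t\in I.$$

Apply this at the smallest and largest points of $S(y)$. It follows that

$$\tau^{-1}P\big(\chi_y(W(y))>0\mid\text{first half}\big)\lesssim\sqrt{b+e(y)+1/N}+\ell/K .$$

Since $b=C_0K^{-2}$, (5) gives $E\beta\lessapprox1/K$. Now (7) follows from Lemma 4(1).

Combining (5)–(7) gives $E[\hat c(Y)-c(Y)]^2\lessapprox K^{-(m+3)}\asymp N^{-2r_\gamma}$. □

**Theorem 2 (quantile regression).** *For the same ranges of $m,\Lambda,\alpha$, and $n$,*

$$N^{-(m+1)/(4m)}\lesssim\mathfrak R(q,\mathcal P_2)\lessapprox N^{-(m+1)/(4m)}.$$

**Proof.** The lower bound is proved in Appendix C. For the upper bound, let $K$ be the largest power of two not exceeding $N^{1/(2m)}$. As before, we may assume $K\ge2\ell$.

Write $H(y,t)=\tau^{-1}P(W(y)>t)=A_1(y,t)+g_1(y,t)$, so that $H(y,q(y))=1$. By Lemma 1(2), $|g_1|\le b_1:=C_0/K$ and

$$g_1(y,t)=\sum_{K<k\le n}\tau^{-1}Ed_k'(W(y)-t)+O(1/n).$$

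Lemma 2 gives $Ee_1(Y)^2\lessapprox K^{-(m+1)}$. Take

$$S(y)=\{t\in\mathcal T:\ |\hat A_1(y,t)-1|\le3b_1\}.$$

On this set $|H-1|\le4b_1+e_1(y)$. Hence $E\beta\lessapprox1/K$.

For each scale $k\in(K,n]$, solve Optimization Problem 2 with $\lambda=N^{-1/2}$, and estimate the corresponding term of $g_1$ as in Lemma 3. Let $\hat g_1$ be the sum, truncated to $[-b_1,b_1]$. Put $\eta(y)=\max_{S(y)}|\hat g_1-g_1|$, with an empty maximum equal to zero. Lemmas 3 and 4(1) give $E\eta(Y)^2\lessapprox K^{-(m+1)}$.

Compare $|\hat A_1+\hat g_1-1|$ and $|\hat A_1+g_1-1|$. On $S(y)$ they differ by at most $\eta(y)$. Elsewhere on $\mathcal T$ they are within a factor of two of each other. Let $\hat q(y)$ minimize the first expression over $\mathcal T$. Comparison with the grid point nearest to $q(y)$ yields

$$|H(y,\hat q(y))-1|\lesssim e_1(y)+\eta(y)+1/n .$$

In $\mathcal P_2$ we have $|t-q(y)|\lesssim|H(y,t)-1|$ for $t\in I$. This proves the bound. □

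**Note.** By the triangle inequality, the upper bounds extend to the risk (mixed CVaR) and the statistic (mixed VaR) of a mixed-quantile quadrangle with finitely many fixed levels, provided the assumptions hold at each level.

## 6. Case Study: Style Classification with Changing Exposures

This case study is analytical. We first show that random exposures can make CVaR nonlinear even when VaR is linear.

**Example 1.** Let $m=1$ and $\alpha=1/2$. Let $Y$ and $W_0$ be uniform on $[-1,1]$, and let $W_1=\pm1$ with equal probabilities, all independent. By symmetry,

$$q(y)=0,\qquad c(y)=E|W_0+y|=\frac{1+y^2}{2}.$$

Every affine estimate of $c$ has root mean squared error at least $1/\sqrt{45}$, whatever the sample size. The estimator of Theorem 1 has error $\lessapprox n^{-1/2}$.

Table 1 lists the exponents. Its last row is the general nonparametric benchmark.

**Table 1.** Exponents of the minimax root mean squared error, ignoring logarithms.

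| Number of factors $m$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| CVaR, upper density bound | 1/2 | 1/2 | 1/2 | 7/16 | 2/5 | 13/40 |
| CVaR, no density bound | 1/2 | 1/2 | 3/7 | 7/18 | 4/11 | 13/42 |
| VaR, two-sided density bound | 1/2 | 3/8 | 1/3 | 5/16 | 3/10 | 11/40 |
| Twice differentiable regression function | 2/5 | 1/3 | 2/7 | 1/4 | 2/9 | 1/7 |

Golodnikov et al. (2019) used four indices, which corresponds to the exponent $7/16$. They did not impose Sharpe's constraint that the exposures are portfolio weights. That constraint restores the parametric exponent.

**Corollary 1.** *In model (1), let $m=4$ and fix $\alpha\in[1/2,1)$. Suppose that $W_1,\dots,W_4$ are nonnegative and sum to one. Suppose also that $EW_0^2$ and the conditional density of $W_0$ given these weights are bounded by a known constant. Then $c$ can be estimated with root mean squared error $O(n^{-1/2})$ times a power of $\log n$, uniformly over all distributions of the weights and factors.*

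**Proof.** We have

$$\frac{V-Y_4}{2}=\frac{W_0}{2}+\sum_{j=1}^3W_j\frac{Y_j-Y_4}{2}.$$

This is a three-factor model in $\mathcal P_1$ for a suitable $\Lambda$. Apply Theorem 1, multiply the estimate by two, and add $y_4$. □

## 7. Conclusions

For independent observations with bounded factors and bounded random exposures, with coefficients independent of the factors and tails satisfying (2), we found the minimax exponents of CVaR regression with and without a density bound. The effective sample size is the expected number of tail observations. Under two-sided density bounds we also found the exponent of quantile regression, which is strictly smaller for $m\ge2$.

The powers of $\log n$ have not been determined, and the constants depend on $m$ and $\Lambda$. The quadratic program has $n^{O(m)}$ variables, so a practical implementation would need a more economical representation of the exposure distribution. Serial dependence and exposures that react to the factors are not covered.

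## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Gaussian tail bounds give

$$0\le\rho_k(s)\le k^{-1}e^{-k^2s^2/2},\qquad|\rho_k'(s)|\le e^{-k^2s^2/2},\qquad \max\{k|d_k(s)|,|d_k'(s)|\}\le2e^{-k^2s^2/8}, \tag{A1}$$

where the last bound requires $k\ge2$.

Put $X=W(y)-t$, so that $|X-W_0|\le B+1$. Condition (2) gives

$$P(X>0)+E([X]^+)^2\lesssim\tau,$$

$$Ee^{-X^2/2}\le\sum_{j\ge0}e^{-j^2/2}P(X>-j-1)\lesssim\tau .$$

In $\mathcal P_1$, integration against the density also gives $Ee^{-k^2X^2/4}\lesssim\tau/k$. Together with (A1) and $p_k=[\cdot]^++\rho_k$, these estimates prove parts 1 and 2.

For part 3, we use Bernstein's approximation theorem (Trefethen 2013, Theorem 8.2). Suppose a function is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semiaxis sum $R>1$. Then it is within $2MR^{-D}/(R-1)$ of a polynomial of degree $D$ on $[-1,1]$.

Take $R=e^{1/k}$. On this ellipse $|\operatorname{Im}z|\le2/k$, so for every real $a$,

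$$|p_k''(a+z)|=\frac{k}{\sqrt{2\pi}}\big|e^{-k^2(a+z)^2/2}\big|\le e^2k .$$

For $D\ge6k\ell$, the approximation error is $O(k^2n^{-6})=O(n^{-4})$. Integrating once or twice gives the same accuracy for $p_k'(a+\cdot)$ and $p_k(a+\cdot)$, with degree at most $D+2$. The same follows for $d_k'$ and $d_k$.

Substitute $a=W_0-t$ and $z=\sum_{j\ge1}W_jy_j$. Uniform distance from $\mathcal F_k$ is a seminorm, so the bound survives expectation over $W$. □

**Proof of Lemma 2.** Fix $y,t,k$ and a block of size $n_1$. Put $u(y')=\tau^{-1}Ed_k(W(y')-t)$. By Lemma 1, the conditional second moment of the response is at most $\sigma_k^2=Ck^{-2-\gamma}/\tau$. Also, $u$ is within $\delta=O(n^{-3})$ of $\mathcal F_k$.

Give the query point index $0$. Let $\Pi$ be the orthogonal projection onto the vectors of values of $\mathcal F_k$ at the $n_1+1$ points, and let $\mathbf u$ be the vector of values of $u$. Given these points, the fitted value has variance at most

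$$\sigma_k^2\sum_{i\ge1}\Pi_{0i}^2=\sigma_k^2(\Pi_{00}-\Pi_{00}^2).$$

Its bias is $(\Pi\mathbf u-\mathbf u)_0-\Pi_{00}u(y)$, which is at most $\delta\sqrt{n_1+1}+\sigma_k\Pi_{00}$ in absolute value. Its mean squared error is therefore at most

$$s_k(y)^2:=2\sigma_k^2E\Pi_{00}+2(n_1+1)\delta^2 .$$

This bound does not depend on $t$. When the query point has distribution $P_Y$, the points are exchangeable, and the mean of $\Pi_{00}$ is at most $\dim\mathcal F_k/(n_1+1)\lessapprox k^m/n$. Hence

$$Es_k(Y)^2\lessapprox k^{m-2-\gamma}/N .$$

For fixed $y$, each block has error above $4s_k(y)$ with probability at most $1/16$. The median does so with probability at most $2^L16^{-L/2}\le n^{-5}$. A union bound over $t$ and $k$ gives $e(y)\le4\sum_{k\le K}s_k(y)$, except with probability $O(n^{-2})$. Since $e(y)\le C_0$ always, Minkowski's inequality proves the first claim.

For $e_1$, use the same argument with $\sigma_k^2=C/(k\tau)$. □

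## Appendix B. Proof of Lemma 4

Condition on the first half of the sample, and let $P$ denote expectation over a new observation. Define

$$\xi(w)=\tau^{-1}(P_n-P)\kappa_Y(w(Y),V),\qquad \zeta(w,w')=(P_n-P)\kappa_Y(w(Y),w'(Y)),$$

and $D(w)=P\chi_Y(w(Y))^2$. Put $\nu=\hat\pi-\mu$ and $\pi_+=\hat\pi+\mu$. We write $\pi(h)$ for $\int h\,d\pi$.

The expectation of (4) is $\|\pi-\mu\|^2-\|\mu\|^2+\lambda\pi(D)$. Comparing $\hat\pi$ with the feasible measure $\mu$, and using the symmetry of $\zeta$, gives

$$\|\nu\|^2+\lambda\hat\pi(D)\le\lambda\mu(D)+2\nu(\xi)-(\pi_+\otimes\nu)(\zeta)-\lambda\int\zeta(w,w)\,d\nu+\frac1n. \tag{A2}$$

We use the following uniform bound. Suppose that functions $\phi$ with values in $[-1,1]$ depend on a parameter in $\mathcal W^2$ with Lipschitz constant $O(n)$. Then, with probability at least $1-1/n$, all of them satisfy

$$|(P_n-P)\phi|\lessapprox\sqrt{P\phi^2/n}+1/n. \tag{A3}$$

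This follows from Bernstein's inequality and a union bound over an $n^{-2}$-net. Since $\|\nu\|\le2C_0$, the exceptional events contribute only $O(1/n)$ to $E\|\nu\|^2$.

### Appendix B.1. Upper density bound

The density is $O(\tau)$ on the support of $\chi_y$. Integrating the exponential factor in the kernel gives

$$P\kappa_Y(w(Y),V)^2\lesssim\tau D(w)/k,\qquad\|\mu\|^2\lesssim\beta/k .$$

Also, $\mu(D)\le\beta$. Since $0\le\kappa_y\le1$, (A3) yields

$$|\xi(w)|\lessapprox\sqrt{\frac{D(w)}{kN}}+\frac1N,\qquad|\zeta(w,w')|\lessapprox\sqrt{\frac{\langle\delta_w,\delta_{w'}\rangle}{N}}+\frac1N ,$$

where $\delta_w$ is the point mass at $w$.

Insert these bounds into (A2). Use $|\nu|\le\pi_+$, the Cauchy–Schwarz inequality, and $\|\pi_+\|\le\|\nu\|+2\|\mu\|$. With $\lambda=N^{-1/2}$ and a deterministic factor $Q\lessapprox1$, we obtain

$$\|\nu\|^2+\lambda\hat\pi(D)\le\lambda\beta+Q\left[\sqrt{\frac{\hat\pi(D)+\beta}{kN}}+\frac{\|\nu\|+\sqrt{\beta/k}}{\sqrt N}+\frac1N\right].$$

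Now use

$$Q\sqrt{\frac{\hat\pi(D)+\beta}{kN}}\le\lambda(\hat\pi(D)+\beta)+\frac{Q^2}{4k\sqrt N},\qquad\frac{Q\|\nu\|}{\sqrt N}\le\frac{\|\nu\|^2}{2}+\frac{Q^2}{2N}.$$

It follows that $\|\nu\|^2\lessapprox N^{-1/2}(\beta+1/k)+1/N$. Taking expectations proves part 1.

### Appendix B.2. No density bound

We use the following consequence of the partition theorem of Matoušek (1992). For $m,J,s\ge2$, any $Js$ points in $\mathbb R^m$ can be divided into classes with sizes in $[s,2s)$ such that, for every hyperplane, all but $O(J^{1-1/m})$ classes lie in the hyperplane or in one of its open sides.

We claim that one can attach to $Y$ a random label $Z$, with at most $J$ values, such that

$$E\operatorname{Var}\big(u(a(Y))\mid Z\big)\lesssim J^{-1/m} \tag{A4}$$

for every affine function $a$ and every continuous $u:\mathbb R\to[0,1]$ whose superlevel sets are intervals.

First let $Y$ be uniform on $Js$ points, and let $Z$ be its class. Each set $\{u\circ a>r\}$ is bounded by at most two hyperplanes. Its indicator is thus constant on every class, apart from classes of total probability $O(J^{-1/m})$. Since $u\circ a=\int_0^1\mathbf 1\{u\circ a>r\}\,dr$, convexity of variance proves (A4).

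A general distribution on the cube is a weak limit of such uniform distributions as $s\to\infty$. Pass to a subsequence along which the joint laws of $(Y,Z)$ converge. For continuous $\phi$, the quantity

$$E\phi(Y)^2-\sum_z\frac{(E\phi(Y)\mathbf 1\{Z=z\})^2}{P(Z=z)}$$

converges as well, with null classes contributing zero. This proves the claim.

Take $J=K^m$ and attach labels to the observations, independently of their coefficients. The labels are used only in the proof. Here $\chi$ and $\kappa$ do not depend on $y$. Put

$$r_{w,w'}(Y,Z)=\kappa(w(Y),w'(Y))-E[\kappa(w(Y),w'(Y))\mid Z].$$

The kernel is a product of three functions covered by (A4). For variables in $[0,1]$, the variance of a product of three is at most three times the sum of their variances. Therefore

$$Pr_{w,w'}^2\lesssim1/K,\qquad Pr_{W,w'}^2\lesssim P(W\in\mathcal W)/K\lesssim\tau/K .$$

By (A3), these residuals contribute $\lessapprox(KN)^{-1/2}+1/N$ to (A2).

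It remains to control $U(w,z)=E[\langle\delta_w,\nu\rangle_Y\mid Z=z]$. Let $\omega_z=P(Z=z)>0$, and let $\hat\omega_z$ be the empirical frequencies. Since $\sum_z\omega_zU(w,z)^2\le\|\nu\|^2$, we have, for all $w$,

$$|(P_n-P)U(w,Z)|\le R_1\|\nu\|,\qquad R_1^2=\sum_z\frac{(\hat\omega_z-\omega_z)^2}{\omega_z},\qquad ER_1^2\lesssim\frac Jn .$$

For the term with random $W$, write $\kappa(v,v')=\langle\Phi(v),\Phi(v')\rangle_{\mathcal H}$ in a Hilbert space $\mathcal H$, with $\|\Phi(v)\|_{\mathcal H}=\chi(v)$. In $L^2(P_{Y,Z};\mathcal H)$, the number $U(w,z)$ is the inner product of

$$\Psi(w,z)=\Phi(w(Y))\frac{\mathbf 1\{Z=z\}}{\omega_z}\qquad\text{and}\qquad\int\Phi(w'(Y))\,d\nu(w').$$

The second vector has norm $\|\nu\|$, and the first has squared norm at most $\mathbf 1\{w\in\mathcal W\}/\omega_z$. Let $R_2$ be $\tau^{-1}$ times the norm of the centered average of the vectors $\Psi(W_i,Z_i)$. Then

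$$\tau^{-1}|(P_n-P)U(W,Z)|\le R_2\|\nu\|,\qquad ER_2^2\lesssim\frac{J\,P(W\in\mathcal W)}{n\tau^2}\lesssim\frac JN .$$

Thus (A2) gives

$$\|\nu\|^2\lessapprox(R_1+R_2)\|\nu\|+(KN)^{-1/2}+1/N.$$

Solving this quadratic inequality and taking expectations proves part 2. □

## Appendix C. Proof of the Lower Bounds

Let $Y$ be uniform on the cube. Write $y=(y_1,y')$ and $s=my_1$. In this appendix $K$ is any positive integer, $0<\varepsilon\le1/2$, and a tilde denotes the Fourier transform.

### Appendix C.1. A family of perturbations

Choose a nonzero smooth function $\phi_0\ge0$ supported in a small ball inside $(0,1)^m$. If the ball is small enough, $\tilde\phi_0$ has no zero on

$$\Omega=[2\pi,4\pi]\times[-\pi,\pi]^{m-1}.$$

Scale $\phi_0$ so that $\phi=\partial_1^{m+2}\phi_0$ satisfies $|\phi|\le1$. For signs $\sigma_j=\pm1$, indexed by $j\in\{0,\dots,K-1\}^m$, define a density on $[0,1]^m$ by

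$$f_\sigma(u)=1+\varepsilon\sum_j\sigma_j\phi(Ku-j).$$

Let $\sigma$ and $\sigma'$ differ in $d_H$ places, and put $h=f_\sigma-f_{\sigma'}$. Let $h_{y'}$ be the density of the image of $h(u)\,du$ under $u\mapsto u\cdot(1,y')$. Its Fourier transform is $\tilde h(\omega,\omega y')$. Define

$$M_a=\int_{[-1,1]^{m-1}}\int_{\mathbb R}|\omega|^{-2a}|\tilde h(\omega,\omega y')|^2\,d\omega\,dy'.$$

We claim that

$$M_a\asymp\varepsilon^2K^{1-2m-2a}d_H,\qquad0\le a\le2. \tag{A5}$$

The substitution $(\omega,\omega y')=Kx$ gives

$$M_a=\varepsilon^2K^{1-2m-2a}\int_{\{|x_i|\le|x_1|\ \forall i\}}|x_1|^{m+5-2a}|\tilde\phi_0(x)|^2\Big|\sum_j(\sigma_j-\sigma_j')e^{-ij\cdot x}\Big|^2dx .$$

The last factor is periodic, with integral $4(2\pi)^md_H$ over each period cube. The weight in front of it is bounded and rapidly decreasing. It is bounded below on the period cube $\Omega$, which lies in the domain of integration. This proves (A5).

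Let $h^{(-a)}_{y'}$ denote the $a$-fold antiderivative of $h_{y'}$ from $-\infty$. For $a=1,2$ it is supported in $[-m,m]$, because $\phi$ annihilates affine functions. Plancherel's identity gives

$$E\,h^{(-a)}_{Y'}(mY_1)^2\asymp M_a,\qquad a=1,2. \tag{A6}$$

For $U\sim f_\sigma$, consider the random affine function

$$T(y)=U_1+\sum_{j\ge2}U_jy_j-my_1.$$

Let $R$ be independent of $U$, with a fixed smooth density compactly supported in $(1/(8m),1/(4m))$. The absolute values of the coefficients of $RT$ sum to at most $1/2$. The density of $RT(y)$ is at most $12m$.

Under $\sigma$ and $\sigma'$, these densities differ by

$$\Delta(y,v)=\int\vartheta(x)h_{y'}(s+xv)\,dx,$$

where $\vartheta(x)$ is $x$ times the density of $1/R$. The Fourier transform of $\Delta$ in $s$ is $\tilde h(\omega,\omega y')\tilde\vartheta(-\omega v)$. Extend the integration in $s$ to the whole line and apply Plancherel's identity. Since $\vartheta$ is smooth and compactly supported,

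$$E\int\Delta(Y,v)^2dv\lesssim M_{1/2},\qquad E\int v^2\Delta(Y,v)^2dv\lesssim M_{3/2}. \tag{A7}$$

### Appendix C.2. Lower bound for CVaR

Put $p=1/(12m)$. Define a *central distribution* of the affine function $W(\cdot)$ as follows:

- with probability $p/2$, it is $RT(\cdot)$, with $U\sim f_\sigma$;
- with probability $p/2$, it is $-RT(\cdot)$, with $U\sim f_\sigma$;
- with probability $1-p$, it is a constant with density $\psi$ on $[-1,1]$.

For $\gamma=1$ take $\psi=1/2$. For $\gamma=0$ take $\psi(v)$ proportional to $K/(1+K^2v^2)$.

The full model uses the central distribution with probability $2\tau$. Otherwise $W(\cdot)$ is a constant, uniform on $[-L_0-1,-L_0]$, where $L_0=2+\log(1/\tau)$.

The central values lie in $[-1,1]$, and $\tau e^{L_0}\ge1$. Hence (2) holds. For $\gamma=1$, the central conditional density is at most $3/2$, so the model belongs to $\mathcal P_1$.

The central distribution is symmetric, so $q\equiv0$. Consequently $c_\sigma(y)$ equals the central expectation of $|W(y)|$, and

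$$c_\sigma(y)-c_{\sigma'}(y)=p\,E[R]\int|x-s|h_{y'}(x)\,dx=2p\,E[R]\,h_{y'}^{(-2)}(s).$$

By (A5) and (A6),

$$E[c_\sigma(Y)-c_{\sigma'}(Y)]^2\gtrsim\varepsilon^2K^{-2m-3}d_H. \tag{A8}$$

The conditional densities of $V$ differ by $\tau p(\Delta(y,v)+\Delta(y,-v))$. Wherever they differ, both are at least $\tau\psi(v)$. By (A5) and (A7), the chi-square divergence between the laws of one observation is at most a constant times

$$\tau E\int_{-1}^{1}\frac{\Delta(Y,v)^2}{\psi(v)}\,dv\lesssim\tau\varepsilon^2K^{-(2m+1-\gamma)}d_H. \tag{A9}$$

For $\gamma=0$ we used $1/\psi(v)\le\pi(1+K^2v^2)/K$.

We now use Assouad's lemma (Tsybakov 2009, Theorem 2.12). If the sample laws at Hamming distance one have Kullback–Leibler divergence at most $1/2$, then every estimator of $\sigma$ has worst-case expected Hamming error at least $K^m/4$. By (A9), the condition holds when $N\varepsilon^2K^{-(2m+1-\gamma)}$ is sufficiently small.

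Given any estimator of $c$, choose the nearest function $c_{\hat\sigma}$ in $L^2(P_Y)$. This at most doubles the error. From (A8),

$$\mathfrak R(c,\mathcal P_\gamma)^2\gtrsim\varepsilon^2K^{-m-3}.$$

First take $K=\lceil N^{1/(2m+1-\gamma)}\rceil$ and a small constant $\varepsilon$. Then take $K=1$ and $\varepsilon$ equal to a small constant times $N^{-1/2}$. The two resulting bounds prove the lower bound in Theorem 1.

### Appendix C.3. Lower bound for VaR

Use the construction for $\gamma=1$, but let $U$ be uniform in the branch $-RT$. Bound (A9) remains valid. The central conditional density lies in $[1/4,3/2]$ on $[-1,1]$. The target $q_\sigma(y)$ is the median of the central distribution function $F_\sigma(\cdot|y)$.

We have

$$F_\sigma(0|y)-\frac12=\frac p2\int_{\{u\cdot(1,y')\le s\}}(f_\sigma(u)-1)\,du,$$

where the integral is over the unit cube. Integrate first in $u_1$. Each complete cell contributes zero, so the integral is at most $\varepsilon/K$ in absolute value. Therefore $|q_\sigma(y)|\le\varepsilon/K$, and the model belongs to $\mathcal P_2$.

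The upper density bound and the Cauchy–Schwarz inequality give

$$\frac32|q_\sigma(y)-q_{\sigma'}(y)|\ge\big|(F_\sigma-F_{\sigma'})(q_{\sigma'}(y)\mid y)\big|\ge\frac p2\left(|h^{(-1)}_{y'}(s)|-\sqrt{\frac\varepsilon K\int\Delta(y,v)^2dv}\right).$$

By (A5), $M_1\asymp M_{1/2}/K$. Thus (A6) and (A7) imply, for a sufficiently small constant $\varepsilon$,

$$E[q_\sigma(Y)-q_{\sigma'}(Y)]^2\gtrsim\varepsilon^2K^{-2m-1}d_H .$$

Assouad's lemma with $K=\lceil N^{1/(2m)}\rceil$ gives $\mathfrak R(q,\mathcal P_2)^2\gtrsim K^{-m-1}$. This is the lower bound in Theorem 2. □
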